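# Optimal Compression of Multivariate Transformation Models via Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

A multivariate conditional transformation model (MCTM) couples $J$ monotone polynomials, each with $d$ coefficients, through a Gaussian copula. Ding et al. (2026) gave coresets for its log-likelihood whose size grows as $\varepsilon^{-2}$ plus a convex hull term. Their lower bounds do not depend on $\varepsilon$. We determine the optimal size up to an absolute constant factor, jointly in $J$, $d$, $\varepsilon$ and the ratio $\kappa$ of the largest to the smallest admissible slope. Under mild restrictions on these parameters, it is

$$\Theta\Big(\min\Big\{\frac{Jd}{\varepsilon^2},\,J^2d^2\Big\}+\frac{d\sqrt J}{\varepsilon}\,\psi\big(\varepsilon\sqrt{J\kappa}\big)\Big),\qquad \psi(t)=\begin{cases}t\ln(e/t),&t\le1,\\ \ln(et),&t\ge1.\end{cases}$$

No convex hull is needed. If the smallest slope is of order $\varepsilon$, as Ding et al. propose, the optimal dependence on the accuracy is $\varepsilon^{-1/2}\ln(1/\varepsilon)$. This rate is also a lower bound on the number of bits of any data structure. The lower bound treats the log-Jacobian as a logarithmic potential and moves complex roots of the derivative toward the points where a summary errs.

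## 1 INTRODUCTION

Fitting a flexible density model requires many evaluations of its log-likelihood. A *coreset* is a small weighted subset of the data that gives nearly the same value for every parameter. Its smallest possible size measures how far the data can be reduced.

Ding et al. (2026) introduced coresets for MCTMs. They sample by leverage scores and add the convex hull of the basis derivatives to control the logarithms in the likelihood. Their lower bounds concern only the rank of the quadratic part.

This leaves the cost of the logarithmic part unknown, although that part distinguishes a transformation model from least squares. We determine this cost for the Bernstein basis used in MCTMs, and with it the optimal coreset size.

### 1.1 Brief Introduction to the Model

We consider the unconditional model of Klein et al. (2022), in the form of Equation (1) of Ding et al. The data are $y_1,\dots,y_n\in\mathbb R^J$. A parameter $\theta$ consists of real numbers $\lambda_{jk}$ for $k<j$ and polynomials $h_1,\dots,h_J$ of degree at most $d-1$, that is, combinations of $d$ Bernstein polynomials. Put

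$$z_{ij}=h_j(y_{ij})+\sum_{k<j}\lambda_{jk}h_k(y_{ik}).$$

With the normalizing shift of Ding et al., the negative log-likelihood under weights $w\ge0$ is

$$f(\theta,w)=\underbrace{\frac12\sum_{i,j}w_iz_{ij}^2}_{f_{\rm sq}(\theta,w)}+\underbrace{\sum_{i,j}w_i\ln\frac{ec}{h_j'(y_{ij})}}_{f_{\log}(\theta,w)}.$$

We omit $w$ when all weights are one.

Ding et al. work on the set $D(\eta)$ where all slopes $h_j'(y_{ij})$ exceed $\eta$. They also assume that

$$h_j'(y_{ij})\,e^{-z_{ij}^2/2}\le c.\tag{1}$$

For polynomials, (1) cannot hold for all parameters, so we read it as a restriction on them. Changing the intercept of $h_j$ can make any given $z_{ij}$ zero. With free intercepts, (1) therefore says exactly that $h_j'(y_{ij})\le c$. This leads to the domain

$$D(\eta,c)=\{\theta:\ \eta\le h_j'(y_{ij})\le c\ \text{ for all } i,j\},\qquad \kappa=c/\eta>1,$$

on which $f_{\log}(\theta)\ge nJ$. Proposition 3.1 shows that no compression is possible if (1) is imposed only on each parameter separately.

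An *$\varepsilon$-coreset* is a vector $w\ge0$ with $|f(\theta,w)-f(\theta)|\le\varepsilon f(\theta)$ for all $\theta\in D(\eta,c)$. Its size is its number of nonzero entries. Let $m^*$ be the least size that suffices for every dataset. The theorems of Ding et al. allow a separate weight $w_{ij}$ for each summand. We call such coresets *termwise*.

### 1.2 Goals and Contributions

Our goal is to find out how far the known bounds can be improved.

1. **The optimal size.** We determine $m^*$ in all four parameters, with no logarithmic gap (Theorem 2.3).
2. **A lower bound for the logarithmic part.** For $\eta=\Theta(\varepsilon)$ and all sufficiently small $\varepsilon$, this part dominates and $m^*=\Theta(Jd\sqrt{c/\varepsilon}\,\ln(1/\varepsilon))$. Every data structure needs at least this order of bits.
3. **The role of the domain.** A weaker reading of (1) forces a coreset to keep all $n$ points. Requiring increasing Bernstein coefficients instead allows a logarithmic dependence on $1/\varepsilon$.

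### 1.3 Related Work

**Coresets for Transformation Models.** The closest work is Ding et al. (2026). For general bases, they state a termwise bound of $O(J^2d^2c^6\ln^3(cdJ)/\varepsilon^2)$ plus the convex hull. They suggest replacing the hull by a kernel of worst-case size $\Theta(\eta^{-(d-1)/2})$. Their lower bounds are $\Omega(dJ)$ for a unit diagonal $\lambda_{jj}=1$, as used here, and $\Omega(dJ^2)$ without it. The shifted domain comes from Lie and Munteanu (2024), who also used the singularity of the logarithm to prove $\Omega(n)$ bounds for Poisson regression.

**Discrepancy and Polynomial Approximation.** Batson et al. (2012) constructed spectral sparsifiers of linear size. Reis and Rothvoss (2020) obtained them by repeated partial coloring, and we use their reweighting scheme. Our coloring lemma combines the barrier analysis of Pesenti and Vladu (2023) and Lau et al. (2024) with the dyadic treatment of permutations by Spencer et al. (2001). Discrepancy gives bounds of the form $\sqrt{\text{dimension}}/\varepsilon$ for other losses (Karnin and Liberty, 2019; Phillips and Tai, 2020). Huggins et al. (2017) approximate likelihoods by polynomials, and Turner et al. (2021) build coresets with Carathéodory's theorem. Our upper bound combines these ideas. The main new ingredient is Lemma 2.6, which shows that the combination is optimal.

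## 2 MCTM CORESET COMPLEXITY

Proofs are in Appendix A. All implicit constants are absolute. With $\psi$ as in the abstract, define

$$Q=\min\Big\{\frac{Jd}{\varepsilon^2},J^2d^2\Big\},\qquad P=\frac{d\sqrt J}{\varepsilon}\psi(\varepsilon\sqrt{J\kappa}),\qquad P_1=\frac d\varepsilon\psi(\varepsilon\sqrt\kappa).$$

Both the upper and the lower bound involve the decreasing function $\omega(u)=\ln\coth u$.

**1) Squared Part.** Each $z_{ij}$ is a linear function of the vector $\varphi_i\in\mathbb R^{Jd}$ of all basis values of observation $i$. A subspace embedding therefore preserves $f_{\rm sq}$. We need one that also preserves the marginals.

**Lemma 2.1.** *Let $y_i\in\mathbb R^J$ and $\varphi_i\in\mathbb R^N$ for $i\in[n]$, and let $M\ge CN$ for a sufficiently large constant $C$. There is $w\ge0$ with at most $M$ nonzero entries such that:*

1. *$\sum_i(w_i-1)q(y_{ij})=0$ for all $j$ and all polynomials $q$ of degree at most $M/(32J)$.*
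2. *$|\sum_{i:\,y_{ij}\le x}(w_i-1)|=O(n\sqrt J/M)$ for all $j$ and $x$.*
3. *$\sum_iw_i\langle\varphi_i,v\rangle^2=(1\pm O(\sqrt{N/M}))\sum_i\langle\varphi_i,v\rangle^2$ for all $v$, with no error if $M\ge16N^2$.*

**2) Logarithmic Part.** Exact moments remove a polynomial approximation of the logarithm, and the distribution function controls the remainder. The two gains multiply.

**Lemma 2.2.** *Let $x_1,\dots,x_n\in\mathbb R$ and let $K\ge1$ be an integer. Suppose that $\sum_i(w_i-1)q(x_i)=0$ whenever $\deg q\le(K-1)d$, and that $|\sum_{i:\,x_i\le x}(w_i-1)|\le\delta$ for all $x$. Then every polynomial $p$ of degree at most $d$ with all $p(x_i)\in[\eta,c]$ satisfies*

$$\Big|\sum_i(w_i-1)\ln\frac{ec}{p(x_i)}\Big|\le2d\,\delta\,\omega(K/\sqrt\kappa).$$

**Main Result.** These two lemmas give the upper bounds in the following theorems. Here $\kappa_0$ and $\varepsilon_0$ are positive absolute constants.

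**Theorem 2.3.** *Let $0<\varepsilon\le1/2$. For all $J\ge1$, $d\ge2$ and $\kappa>1$, we have $m^*=O(Q+P)$. If $J\ge4$, $d\ge6$ and $\kappa_0\le\kappa\le e^{\sqrt J/\varepsilon}$, then*

$$m^*=\Theta(Q+P).$$

**Theorem 2.4.** *Let $J\ge4$, $d\ge6$, $\kappa\ge\kappa_0$ and $\varepsilon\le\varepsilon_0$. The optimal size of termwise coresets is $\Theta(J(Q+P_1))$.*

For $\eta=\Theta(\varepsilon)$ and $\varepsilon\to0$, the term $Q$ stays bounded. Both $P$ and $JP_1$ are then $\Theta(Jd\sqrt{c/\varepsilon}\,\ln(1/\varepsilon))$.

**Lower Bounds.** These use only transformations whose slopes lie in $[\eta,c]$ on a whole interval containing the data. Both theorems therefore also hold when the slope bounds are imposed on the entire range of the data.

**Lemma 2.5.** *For $J\ge4$, $d\ge2$ and $\varepsilon\le1/2$, there is a dataset on which coresets have size $\Omega(Q)$ and termwise coresets have size $\Omega(JQ)$.*

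The next lemma says that logarithms of admissible slopes detect *every* signed error on a suitable grid.

**Lemma 2.6.** *There is an absolute constant $C_1$ with the following property. Let $d\ge6$, $\kappa\ge\kappa_0$, let $L\ge2$ be even, and put $\beta=\omega(C_1L/\sqrt\kappa)/L$. There is a set $X\subset[-1,1]$ of even cardinality $\Theta(dL)$ such that for every $\nu:X\to\mathbb R$ there are polynomials $p^+,p^-$ of degree at most $d-2$ with:*

1. *$1/\kappa\le p^\pm\le1$ on $[-1,1]$.*
2. *$\sum_{x\in X}\ln(e/p^\pm(x))=O((1+\beta)|X|)$.*
3. *$\sum_{x\in X}\nu(x)\ln(p^+(x)/p^-(x))=\Omega(\beta\|\nu\|_1)$.*

We then arrange the observations so that dropping half of them creates large errors in the marginals, whatever weights the others receive.

**Lemma 2.7.** *Let $J\ge1$, $d\ge6$ and $\kappa\ge\kappa_0$.*

1. *If $\varepsilon\le\varepsilon_0/\sqrt J$, then $m^*=\Omega(P)$.*
2. *If $\varepsilon\le\varepsilon_0$, termwise coresets need size $\Omega(JP_1)$. Any data structure that returns $(1\pm\varepsilon)f(\theta)$ for all $\theta\in D(\eta,c)$ needs $\Omega(JP_1)$ bits in the worst case.*

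## 3 DISCUSSION AND EXTENSIONS

**Choice of domain.** One might hope to cover every $\theta\in D(\eta)$ that satisfies (1). This is impossible.

**Proposition 3.1.** *Let $J=1$, $d\ge4$ and $0<\eta<c$. For every $n$, there is a dataset on which every $1/2$-coreset for this larger domain contains all $n$ points.*

This does not contradict a bound that retains the exact convex hull. The basis derivatives lie on an affine image of the moment curve, so all these points are extreme. It does rule out replacing the hull by a kernel of size independent of $n$ on that domain.

**Choice of monotonicity constraint.** A common sufficient condition for monotonicity is that the Bernstein coefficients increase. Lemma 2.7 does not apply under this stronger constraint, and smaller coresets exist.

**Proposition 3.2.** *Let $d\ge3$, $\varepsilon\le1/2$, and let the data lie in $[\delta,1-\delta]^J$ with $0<\delta\le1/4$. There is $w\ge0$ of size $O(J^2d^2+Jd\ln(1/\delta)\ln(1/\varepsilon))$ with $|f(\theta,w)-f(\theta)|\le\varepsilon nJ$ whenever every $h_j$ has strictly increasing Bernstein coefficients on $[0,1]$. No slope bounds are needed.*

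**Computation and data streams.** Our proof of Theorem 2.3 shows existence only. At high accuracy there is also a simple algorithm. Carathéodory's theorem, implemented by Gaussian elimination, preserves $\sum_i\varphi_i\varphi_i^T$ and the marginal moments exactly. Lemma 2.2 with $\delta=n$ and $K=O(\sqrt\kappa\ln(d/\varepsilon))$ then gives additive error $\varepsilon nJ$ at size

$$O\big(J^2d^2+Jd\sqrt\kappa\,\ln(d/\varepsilon)\big).$$

The preserved quantities are sums, so these coresets can be merged and reduced without accumulating error.

**Remaining cases.** For $J\le3$ we have not proved that the term $Q$ is necessary. Our bounds there are tight when Lemma 2.7 applies and $P\ge Q$. We have also not determined $m^*$ for $d<6$ or for $\kappa$ outside the stated range. Our upper bounds are specific to polynomial bases.

## 4 SUMMARY AND CONCLUSION

The cost of the squared part of an MCTM stops growing at $\Theta(J^2d^2)$ observations. The cost of the logarithmic part keeps growing as the error decreases, and it is determined by how close the complex roots of $h_j'$ can come to the data. The sum of the two costs is the optimal coreset size. Attaining it in near-linear time remains open.

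# Supplementary Materials

## A THEORETICAL RESULTS

### A.1 Preliminaries

Replacing the data $y$ by $cy$ and each $h_j$ by $h_j(\cdot/c)$ preserves $z_{ij}$ and divides all slopes by $c$. We may thus assume $c=1$ and $\eta=1/\kappa$.

We use that $\omega(u)\ge\ln(1/u)$, that $\omega(u)\sim\ln(1/u)$ as $u\to0$, and that $\omega(u)\sim2e^{-2u}$ as $u\to\infty$.

**Lemma A.1.** *For fixed $a,b>0$, the unique solution $v>0$ of $v=a\,\omega(bv/t)$ is $\Theta(\psi(t))$, uniformly in $t>0$.*

*Proof.* With $u=bv/t$, the equation reads $\omega(u)/u=t/(ab)$. The left side decreases continuously from $\infty$ to $0$. The asymptotics of $\omega$ give $u=\Theta((\ln t)/t)$ for large $t$ and $u=\Theta(\ln(1/t))$ for small $t$. Continuity covers the remaining range. ∎

The next fact is a standard version of Kashin's (1977) theorem.

**Lemma A.2.** *Let $b=\max\{1,\lfloor J/64\rfloor\}$. There is $S\in\{\pm1\}^{J\times b}$ with $\|Sx\|_1\ge J\|x\|_2/5$ for all $x$.*

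*Proof.* The case $b=1$ is trivial. Otherwise choose independent uniform signs. Khintchine's inequality (Szarek, 1976) gives $\mathbb E\|Sx\|_1\ge J/\sqrt2$ for unit vectors $x$. Let $S_j$ be the rows and $\sigma_j$ independent signs. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) each cost a factor of two and give

$$\mathbb E\sup_{\|x\|_2=1}\big|\|Sx\|_1-\mathbb E\|Sx\|_1\big|\le4\,\mathbb E\Big\|\sum_j\sigma_jS_j\Big\|_2\le4\sqrt{Jb}\le J/2.$$

Finally, $1/\sqrt2-1/2>1/5$. ∎

### A.2 Squared Part

*Proof of Lemma 2.1.* Start with unit weights. Suppose the current weights sum to $n$ and have $m>M$ nonzero entries. The set $V=\{i:0<w_i\le2n/m\}$ has at least $m/2$ elements.

Let $\Gamma=\sum_iw_i\varphi_i\varphi_i^T$. We apply Lemma B.1 on $V$, ordered by each of the $J$ coordinates, with

$$a_i=w_im/(2n),\qquad v_i=\sqrt{w_i}\,\Gamma^{-1/2}\varphi_i,$$

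where the inverse is taken on the range of $\Gamma$. Define $H$ by $\sum_{i\in V}x_iw_iq(y_{ij})=0$ for all $j$ and $\deg q\le M/(32J)$. These are at most $1+M/32\le M/16$ independent equations. If $M\ge16N^2$, add the at most $M/16$ equations $\sum_{i\in V}x_iw_i\varphi_i\varphi_i^T=0$. The codimension is at most $M/8\le|V|/4$, as required.

Replace $w_i$ by $w_i(1+x_i)$ for $i\in V$. This removes at least $m/16$ points and preserves the required moments, including the total weight. Each sum in item 2 changes by $O(n\sqrt J/m)$. The quadratic form of $\Gamma$ changes by a factor $1\pm O(\sqrt{N/m})$, and not at all if $M\ge16N^2$.

Repeat until $m\le M$. The successive values of $m$ decrease geometrically, so the errors sum to the stated bounds. ∎

### A.3 Logarithmic Part

*Proof of Lemma 2.2.* We first find a polynomial $q$ of degree at most $K-1$ such that $\ln-q$ has total variation at most $2\omega(K/\sqrt\kappa)$ on $[1/\kappa,1]$.

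After differentiation and an affine substitution, this amounts to approximating $1/(a-x)$ in $L^1[-1,1]$ with degree at most $K-2$, where $a=(\kappa+1)/(\kappa-1)$. The solution is classical (see Achieser, 1956). Let $U_{K-1}$ be the Chebyshev polynomial of the second kind, and take the polynomial

$$\chi(x)=\frac{1-U_{K-1}(x)/U_{K-1}(a)}{a-x}.$$

At $x=\cos\phi$, the error $1/(a-x)-\chi(x)$ has the sign of $\sin K\phi$. With $r=(\sqrt\kappa-1)/(\sqrt\kappa+1)\le e^{-2/\sqrt\kappa}$, we have

$$\operatorname{sgn}\sin K\phi=\frac4\pi\sum_{l\text{ odd}}\frac{\sin lK\phi}{l},\qquad\frac{\sin\phi}{a-\cos\phi}=2\sum_{k\ge1}r^k\sin k\phi.$$

The function $\chi(\cos\phi)\sin\phi$ is a sine polynomial of degree less than $K$. Orthogonality on $[0,\pi]$ therefore gives

$$\int_{-1}^1\Big|\frac1{a-x}-\chi(x)\Big|\,dx=4\sum_{l\text{ odd}}\frac{r^{lK}}l=2\ln\frac{1+r^K}{1-r^K}\le2\omega(K/\sqrt\kappa).$$

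Now let $\bar p$ be $p$ truncated to $[1/\kappa,1]$, and put $F=(\ln-q)\circ\bar p$. Since $\bar p$ has at most $d$ monotone pieces, $F$ has total variation at most $2d\,\omega(K/\sqrt\kappa)$.

The weights are exact on constants and on $q\circ p$. The error to be bounded is thus $|\sum_i(w_i-1)F(x_i)|$. Summation by parts bounds it by $\delta$ times the total variation of $F$. ∎

### A.4 Main Result

*Proof of Theorem 2.3.* Apply Lemma 2.1 with $N=Jd$ and $M=C(Q+P)$ for a large constant $C$. By item 3, the error in the squared part is at most $\varepsilon f_{\rm sq}(\theta)$.

Write $M=vd\sqrt J/\varepsilon$ and $t=\varepsilon\sqrt{J\kappa}$, so that $v\ge C\psi(t)$. Apply Lemma 2.2 to each coordinate with $K=\lceil M/(32Jd)\rceil$. The error in the logarithmic part is

$$O\Big(nJ\,\frac{d\sqrt J}M\,\omega\Big(\frac M{32Jd\sqrt\kappa}\Big)\Big)=\varepsilon nJ\cdot O\Big(\frac{\omega(v/(32t))}v\Big).$$

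By Lemma A.1, this is at most $\varepsilon nJ\le\varepsilon f_{\log}(\theta)$ for large $C$. This proves the upper bound.

If $\varepsilon\le\varepsilon_0/\sqrt J$, the lower bound follows from Lemmas 2.5 and 2.7. Otherwise $Q=\Theta(Jd/\varepsilon^2)$. The assumption $\ln\kappa\le\sqrt J/\varepsilon$ gives $\psi(t)=O(\sqrt J/\varepsilon)$, so $P=O(Q)$ and Lemma 2.5 suffices. ∎

*Proof of Theorem 2.4.* For each $j$, obtain the weights $w_{ij}$ from Lemma 2.1 applied to coordinate $j$ alone, with the full vectors $\varphi_i\in\mathbb R^{Jd}$. The calculation above shows that $O(Q+P_1)$ nonzero weights suffice for each $j$. Lemmas 2.5 and 2.7 give the lower bound. ∎

### A.5 Lower Bounds

*Proof of Lemma 2.5.* We encode a complete bipartite graph. Let $r=\lfloor J/4\rfloor$ and $N=r(d-1)$. For each $u=(k,l)$ and $v=(k',l')$ in $[r]\times[d-1]$, create an observation whose coordinates $k$, $r+k'$ and $2r+1$ equal $l$, $l'$ and $l+l'$. Its other coordinates are zero.

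Given $\alpha,\alpha'\in\mathbb R^N$, choose polynomials $q_1,\dots,q_{2r}$ of degree at most $d-1$ that vanish at zero and satisfy $q_k(l)=\alpha_{(k,l)}$ and $q_{r+k}(l)=\alpha'_{(k,l)}$. Fix $a\in(1/\kappa,1)$. Put $h_k(y)=ay+\mu q_k(y)$ for $k\le2r$ and $h_k(y)=ay$ otherwise. For small $\mu>0$, all slopes are admissible on $[0,2d]$.

Fix $j>2r+1$. Set $\lambda_{jk}=T/\mu$ for $k\le2r$ and $\lambda_{j,2r+1}=-T/\mu$, and let all other $\lambda$ be zero. Then $z_{(u,v),j}=T(\alpha_u+\alpha'_v)$, and no other summand depends on $T$. Letting $T\to\infty$ in the coreset inequality gives

$$\Big|\sum_{u,v}(w_{uv}-1)(\alpha_u+\alpha'_v)^2\Big|\le\varepsilon\sum_{u,v}(\alpha_u+\alpha'_v)^2.$$

The rest is a standard sparsifier argument. Let $E=(w_{uv}-1)$. Comparing $\alpha'$ with $-\alpha'$ gives $\|E\|\le\varepsilon N$, so $\|E\|_F^2\le\varepsilon^2N^3$. Taking $\alpha=\mathbf 1$ and $\alpha'=0$ gives $\sum w_{uv}\ge N^2/2$. If $w$ has $m\le N^2/4$ nonzero entries, Cauchy–Schwarz yields

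$$\|E\|_F^2\ge\frac{(\sum w_{uv}-m)^2}m\ge\frac{N^4}{16m}.$$

Hence $m\ge\min\{N^2/4,\ N/(16\varepsilon^2)\}=\Omega(Q)$. For termwise coresets, this applies separately to each of the at least $r$ indices $j>2r+1$. ∎

Lemma 2.6 needs two constructions. The first isolates one grid point using only roots at distance at least $\Delta$ from the real line. We write $T_k$ for the Chebyshev polynomials of the first kind.

**Lemma A.3.** *For every $\Delta>0$ there is an average $g$ of finitely many functions*

$$t\mapsto\ln\frac{t^2+\sigma'}{t^2+\sigma},\qquad\sigma,\sigma'\in[\Delta^2,3\Delta^2+1],$$

*such that $g(0)=\Omega(\omega(18\Delta))$ and $|g(t)|\le g(0)/(100t^2)$ for all integers $t\ne0$.*

*Proof.* If $\Delta\le1/100$, take the single function with $\sigma'=1/100$ and $\sigma=\Delta^2$. Then $g(0)\ge\ln(1/\Delta)\ge1$ and $0\le g(t)\le1/(100t^2)$.

Otherwise let $r=\lceil20\Delta\rceil$ and

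$$A(v)=T_{r+1}(2+v/\Delta^2),\qquad Z(v)=\prod_{l=1}^r(1-v/l^2).$$

On $[-3\Delta^2,-\Delta^2]$, the polynomial $A$ takes the values $\pm1$ alternately at $r+2$ points. The product formula for $\sinh$ gives $|Z|\le e^{\pi\sqrt3\Delta}<e^{6\Delta}$ there. Thus $A$ and $A+e^{-6\Delta}Z$ both have all their $r+1$ roots in this interval. They have the same leading coefficient, so

$$g(t)=\frac1{r+1}\ln\Big(1+e^{-6\Delta}\frac{Z(t^2)}{A(t^2)}\Big)$$

is an average of the required form.

Put $\alpha=e^{-6\Delta}/A(0)$. Since $1\le A(0)\le4^{r+1}$ and $6+20\ln4<34$,

$$g(0)\ge\frac\alpha{2(r+1)}=\Omega(e^{-36\Delta})=\Omega(\omega(18\Delta)).$$

For integers $1\le|t|\le r$, we have $g(t)=0$. For $|t|>r$, use $|Z(t^2)|\le t^{2r}/(r!)^2$. The location of the roots gives $A(t^2)\ge A(0)(t^2/(3\Delta^2))^{r+1}$. With $r!\ge(r/e)^r$ and $\Delta\le r/20$, we obtain

$$e^{-6\Delta}\frac{|Z(t^2)|}{A(t^2)}\le\frac\alpha{t^2}\cdot\frac{3r^2}{400}\Big(\frac{3e^2}{400}\Big)^r\le\frac\alpha{2400t^2}.$$

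Since $|\ln(1+x)|\le2|x|$ for $|x|\le1/2$, it follows that $|g(t)|\le g(0)/(600t^2)$. ∎

The second construction lets many pairs of roots move independently while the polynomial stays bounded.

**Lemma A.4.** *There is an absolute constant $c_1\in(0,1]$ with the following property. For every integer $s\ge1$, there are $s'\in[s/3,s]$ intervals $W_k=[x_k,x_k+1/(4s)]\subset[-1,1]$ with $x_{k+1}-x_k\ge2/s$. For any points $\xi_k\in W_k$, there is a polynomial $B$ of degree $4s-2s'$ such that, whenever $0<\tau\le\tau_k\le1/s$ for all $k$,*

$$p(y)=B(y)\prod_k\big((y-\xi_k)^2+\tau_k^2\big)$$

*satisfies, on $[-1,1]$,*

$$c_1\min\Big\{1,\ s^2\big(\tau^2+\min_k(y-\xi_k)^2\big)\Big\}\le p(y)\le1.$$

*Proof.* Let $\sinh\alpha=1$. The roots of $1+T_s^2$ are

$$\cos\phi\cosh(\alpha/s)\pm i\sin\phi\sinh(\alpha/s),\qquad\phi=\frac{(2l-1)\pi}{2s},\quad l\in[s].$$

Keep the pairs with $\phi\in[\pi/4,3\pi/4]$, and write them as $x_k\pm i\rho_k$ with $x_k$ increasing. There are at least $\max\{1,\lfloor s/2\rfloor\}\ge s/3$ such pairs. They satisfy $x_{k+1}-x_k\ge\pi/(\sqrt2s)\ge2/s$ and $1/(2s)\le\rho_k\le1/s$. Moreover $x_1=0$ if $s=1$, and $|x_k|\le0.78$ otherwise, so $W_k\subset[-1,1]$.

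Put $A_k(y)=(y-x_k)^2+\rho_k^2$ and $u_k=\xi_k-x_k$. The $A_k$ are distinct irreducible factors of $1+T_s^2$, so

$$B(y)=(1+T_s(y)^2)^2\prod_k\frac{A_k(y+u_k)}{A_k(y)^2}$$

is a polynomial of the required degree. With this choice,

$$p(y)=(1+T_s(y)^2)^2\cdot\prod_k\frac{A_k(y+u_k)A_k(y-u_k)}{A_k(y)^2}\cdot\prod_k\frac{(y-\xi_k)^2+\tau_k^2}{(y-\xi_k)^2+\rho_k^2}.$$

The leading factor lies in $[1,4]$.

In the first product, the logarithm of factor $k$ is a second difference of $\ln A_k$ with step $u_k\le1/(4s)$. Since $|(\ln A_k)''|\le2/A_k$, its absolute value is $O(1/(1+s^2(y-x_k)^2))$. These bounds sum to $O(1)$ because the $x_k$ are separated.

In the second product, let $k_0$ index a point $\xi_k$ nearest to $y$. For $k\ne k_0$, we have $|y-\xi_k|\ge1/(2s)$, and the logarithm of factor $k$ has absolute value at most $1/(s^2(y-\xi_k)^2)$. These bounds again sum to $O(1)$. Factor $k_0$ lies between $\frac12\min\{1,s^2(\tau^2+(y-\xi_{k_0})^2)\}$ and $4$.

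Multiplying $B$ by a small absolute constant finishes the proof. ∎

*Proof of Lemma 2.6.* Set

$$s=\lfloor(d-2)/4\rfloor,\qquad G=4sL,\qquad\Delta=4L/\sqrt{c_1\kappa},\qquad C_1=72/\sqrt{c_1}.$$

Then $\beta=\omega(18\Delta)/L$. We take $\kappa_0\ge16/c_1$, so that $\Delta\le L$. Let $X_k$ consist of $L$ consecutive points of $G^{-1}\mathbb Z$ in $W_k$, and let $X=\bigcup_kX_k$.

Given $\nu$, choose $\xi_k\in X_k$ where $|\nu|$ is largest, and put $m_k=|\nu(\xi_k)|$. Then $\sum_km_k\ge\|\nu\|_1/L$. With $g$ from Lemma A.3, define

$$E_k=\sum_{x\in X}\nu(x)\,g\big(G(x-\xi_k)\big).$$

All arguments of $g$ are integers. For $x\in X_{k'}$ with $k'\ne k$, they have absolute value at least $4L|k-k'|$. Therefore

$$|E_k|\ge g(0)\Big(m_k-\frac{\pi^2}{300}m_k-\sum_{k'\ne k}\frac{Lm_{k'}}{1600L^2(k-k')^2}\Big).$$

Summing over $k$ gives $\sum_k|E_k|\ge0.9\,g(0)\sum_km_k=\Omega(\beta\|\nu\|_1)$.

Since $g$ is an average, one of its terms does at least as well as $g$ for each $k$. After swapping numerator and denominator if necessary, we get $\sigma_k^\pm\in[\Delta^2,3\Delta^2+1]$ with

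$$\sum_{x\in X}\nu(x)\ln\frac{G^2(x-\xi_k)^2+\sigma_k^+}{G^2(x-\xi_k)^2+\sigma_k^-}\ge|E_k|.$$

Let $p^\pm$ be the polynomials of Lemma A.4 with $\tau_k=(\sigma_k^\pm)^{1/2}/G\in[\Delta/G,1/s]$. Their degree is $4s\le d-2$. They share the factor $B$, which cancels in $p^+/p^-$. This proves item 3.

Item 1 follows from $c_1s^2\Delta^2/G^2=1/\kappa$.

For item 2, consider $x=\xi_k+l/G\in X_k$. Lemma A.4 gives $p^\pm(x)\ge c_1(l^2+\Delta^2)/(16L^2)$. Since $\sum_{l=1}^L\ln(L/l)\le L$,

$$\sum_{x\in X_k}\ln\frac e{p^\pm(x)}\le O(L)+2\ln(1/\Delta)\le O(L)+2\omega(18\Delta)=O((1+\beta)L).$$

Summing over $k$ proves item 2. ∎

*Proof of Lemma 2.7.* We begin with two preparations.

*Choice of $L$.* Fix any constant $C_2$, and let $\delta\le\varepsilon_0$. By Lemma A.1 with $v=L\delta$, the real solution of $\omega(C_1L/\sqrt\kappa)/L=2C_2\delta$ is $L=\Theta(\psi(\delta\sqrt\kappa)/\delta)$. This is $\Omega(\min\{1/\delta,\sqrt\kappa\})$, hence at least $2$ for small $\varepsilon_0$ and large $\kappa_0$. Rounding down to an even integer only increases $\beta$. If also $2C_2\varepsilon_0<1$, we obtain

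$$L=\Theta\big(\psi(\delta\sqrt\kappa)/\delta\big),\qquad\frac\beta{1+\beta}>C_2\delta.\tag{2}$$

*Test parameters.* All data entries will lie in $\sqrt\varepsilon\,X$, with $X$ from Lemma 2.6. Given $\nu_1,\dots,\nu_J:X\to\mathbb R$, take the corresponding polynomials $p_j^\pm$. Define $\theta^\pm$ by $\lambda=0$ and

$$h_j^\pm(y)=\int_0^yp_j^\pm(u/\sqrt\varepsilon)\,du.$$

On $[-\sqrt\varepsilon,\sqrt\varepsilon]$, the slopes are admissible and $|h_j^\pm|\le\sqrt\varepsilon$. Every logarithmic summand is at least one. Hence, for any nonnegative weights,

$$f_{\log}(\theta^\pm,w)\le f(\theta^\pm,w)\le(1+\varepsilon/2)f_{\log}(\theta^\pm,w).\tag{3}$$

*Part 1.* Partition $X$ into pairs, and take $S$ and $b$ from Lemma A.2. For each pair $\{x,x'\}$, create a group of $b$ observations. Coordinate $j$ of the $i$-th observation in the group is $\sqrt\varepsilon x$ if $S_{ji}=1$, and $\sqrt\varepsilon x'$ otherwise. In total, $n=b|X|/2=\Theta(JdL)$.

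Suppose a coreset $w$ has size at most $n/2$. Put

$$\nu_j(x)=\sum_{i:\,y_{ij}=\sqrt\varepsilon x}(w_i-1).$$

Let $\zeta\in\mathbb R^b$ list the values $w_i-1$ in the group of $\{x,x'\}$. Then $(S\zeta)_j=\nu_j(x)-\nu_j(x')$. If $k$ members of the group have weight zero, then $\|\zeta\|_2\ge\sqrt k\ge k/\sqrt b$. Summing over the groups gives

$$\sum_j\|\nu_j\|_1\ge\frac J5\cdot\frac n{2\sqrt b}\ge\frac{n\sqrt J}{10}.$$

By item 3 of Lemma 2.6, the signed errors $f_{\log}(\theta^\pm,w)-f_{\log}(\theta^\pm)$ differ by $\Omega(\beta n\sqrt J)$.

Each value occurs at most $b$ times in each coordinate, so item 2 gives $f_{\log}(\theta^\pm)=O((1+\beta)nJ)$. By (3) and the coreset property, both errors are $O(\varepsilon(1+\beta)nJ)$ in absolute value. Thus $\beta/(1+\beta)\le C_2\varepsilon\sqrt J$ for an absolute constant $C_2$.

This contradicts (2) with $\delta=\varepsilon\sqrt J$. Every coreset therefore has size greater than $n/2=\Omega(P)$.

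*Part 2.* Now create one observation per pair, so that $n=|X|/2$. Each of the $nJ$ entries may take either of the two scaled values of its pair. This defines $2^{nJ}$ datasets, and $f_{\log}(\theta^\pm)=O((1+\beta)nJ)$ on each of them.

On any one of these datasets, a termwise coreset of size at most $nJ/2$ has marginal errors with $\sum_j\|\nu_j\|_1\ge nJ/2$. The argument of Part 1 gives $\beta/(1+\beta)=O(\varepsilon)$. This contradicts (2) with $\delta=\varepsilon$ and $C_2$ large enough. The size is therefore $\Omega(nJ)=\Omega(JP_1)$.

By the Gilbert–Varshamov bound, $2^{\Omega(nJ)}$ of these datasets pairwise differ in at least $nJ/4$ entries. For two of them, let $\nu_j$ be the difference of their counting measures in coordinate $j$. Again $\sum_j\|\nu_j\|_1\ge nJ/2$. If a data structure had the same state on both, (3) would make their values of $f_{\log}(\theta^\pm)$ agree within a factor $1\pm O(\varepsilon)$. This gives the same contradiction. The states are thus distinct, which requires $\Omega(nJ)$ bits. ∎

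### A.6 Other Domains

*Proof of Proposition 3.1.* Choose $K$ with $\ln K>12n(1+\ln n)$, and let $y_i=i\rho$. For $k\in[n]$, define $h$ by

$$h(0)=\sqrt{2\ln K},\qquad h'(y)=1+(K-1)(y/\rho-k)^2/n^2.$$

On $[0,n\rho]$, we have $\eta<1\le h'\le K$ and $h^2/2\ge\ln K$, so (1) holds. Take $\rho\le1/n$ so small that $h^2/2\le\ln K+1$ there for every $k$.

Observation $k$ has loss at least $\ln K$. Every other observation has $h'\ge K/n^2$ and thus loss at most $2+2\ln n$. Testing a $1/2$-coreset on $h(y)=y$ shows that $\sum_iw_i\le3n$. If $w_k=0$, the weighted loss is at most $6n(1+\ln n)<\frac12\ln K$, a contradiction. ∎

*Proof of Proposition 3.2.* Let $D=d-2$ and $s=\ln(y/(1-y))$. Increasing coefficients give numbers $\gamma_k>0$ with

$$\ln h'(y)=\frac D2\ln(y(1-y))+\Psi(s),\qquad\Psi(s)=\ln\sum_{k=0}^D\gamma_ke^{(k-D/2)s}.$$

For $|\operatorname{Im}s|<\pi/D$, each summand has positive real part. So $\Psi$ is analytic there and $|\operatorname{Im}\Psi|<\pi/2$. Fourier expansion of $\operatorname{Im}\Psi$ on circles shows that, for $l\ge1$, the $l$-th Taylor coefficient at any real point has absolute value at most $\pi(D/\pi)^l$.

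Split the range $|s|\le\ln(1/\delta)$ into $O(d\ln(1/\delta))$ intervals of radius $1/D$. On each, a polynomial of degree $O(\ln(1/\varepsilon))$ approximates $\Psi$ within $\varepsilon/2$.

By Carathéodory's theorem, weights of the stated size preserve the total weight, the matrix $\sum_i\varphi_i\varphi_i^T$, and, in every coordinate, the sums of $\ln(y(1-y))$ and of all these piecewise polynomials. The remaining error is at most $J\sum_i|w_i-1|\,\varepsilon/2\le\varepsilon nJ$. ∎

## B PARTIAL COLORING FRAMEWORK

The spectral bound below is due to Reis and Rothvoss (2020), and the $\sqrt J$ bound for prefixes goes back to Spencer et al. (2001). We need both for the same vector. The proof adapts the barrier analysis of Lau et al. (2024).

**Lemma B.1.** *Let $v_1,\dots,v_m\in\mathbb R^N$ satisfy $\sum_iv_iv_i^T\preceq\mathrm{Id}$, and let $a_i\in[0,1]$. Fix $J$ orderings of $[m]$ and a subspace $H\subseteq\mathbb R^m$ of codimension at most $m/4$. There is $x\in H\cap[-1,1]^m$ with at least $m/8$ entries equal to $-1$ such that*

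$$\Big\|\sum_ix_iv_iv_i^T\Big\|=O(\sqrt{N/m}),\qquad\Big|\sum_{i\in I}a_ix_i\Big|=O(\sqrt J)$$

*for every prefix $I$ of every ordering.*

*Proof.* Write $x(I)=\sum_{i\in I}a_ix_i$, and choose an integer $b$ with $32J\le2^b<64J$. For $0\le k\le b$, cut each ordering into consecutive blocks of length $2^{b-k}$. Let $\mathcal I_k$ collect the complete blocks, so $|\mathcal I_k|\le2^km/32$. Every prefix is a disjoint union of blocks from $\mathcal I_0$ and at most one block from each other $\mathcal I_k$.

Let $H'=\{x\in H:x(I)=0\text{ for all }I\in\mathcal I_0\}$. Define

$$M_0(x)=\sqrt{m/N}\sum_ix_iv_iv_i^T,\qquad\gamma_0=1/N,$$

and, for each $k\ge1$ with $\mathcal I_k$ nonempty,

$$M_k(x)=J^{-1/2}\operatorname{diag}(x(I))_{I\in\mathcal I_k},\qquad\gamma_k=1/(2^kk^4m).$$

For a constant $A$ fixed below, minimize

$$\Phi(x,u)=\sum_k\Big(u_k+\gamma_k\sum_\pm\operatorname{tr}\big(u_k\mathrm{Id}\pm M_k(x)\big)^{-1}\Big)-\frac Am\|x\|_2^2$$

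over $x\in H'\cap[-1,1]^m$ and $u_k>\|M_k(x)\|$. The sublevel sets are compact, so a minimizer exists.

The choice $x=0$, $u_0=1$, $u_k=k^{-2}$ has value less than $7$. At the minimizer, therefore, $\sum_k\|M_k(x)\|\le7+A$. This gives both discrepancy bounds. It remains to show that at least $m/4$ entries of $x$ are $\pm1$, since $x$ or $-x$ then has the required form.

Let $R=(u_k\mathrm{Id}\pm M_k(x))^{-1}$ be one of the resolvents at the minimizer. Optimality in $u_k$ gives $\gamma_k\operatorname{tr}R^2\le1$. The second derivative of $\gamma_k\operatorname{tr}R$ in a direction $\xi\in\mathbb R^m$ is $2q(\xi)$, where

$$q(\xi)=\gamma_k\operatorname{tr}\big(RM_k(\xi)RM_k(\xi)R\big)$$

is a positive semidefinite quadratic form. We impose a few linear conditions on $\xi$ to make each such form small.

*Case $k=0$.* Here $\operatorname{tr}R^2\le N$ and $\operatorname{tr}R\le N$. Since $q(e_i)=mN^{-2}(v_i^TRv_i)(v_i^TR^2v_i)$, Cauchy–Schwarz gives $\sum_i\sqrt{q(e_i)}\le\sqrt m$. Impose $\xi_i=0$ for the at most $m/32$ indices with $\sqrt{q(e_i)}>32/\sqrt m$. On the other coordinates, $q$ has trace at most $32$.

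*Case $k\ge1$.* Here $R=\operatorname{diag}(r_I)$ and $q(\xi)=(\gamma_k/J)\sum_Ir_I^3\,\xi(I)^2$. Impose $\xi(I)=0$ for the at most $m/(32k^2)$ blocks with $\gamma_kr_I^2>32k^2/m$. The other blocks have $r_I\le6k^32^{k/2}$. Each form $\xi(I)^2$ has trace at most $|I|\le64J2^{-k}$, and $\gamma_k\sum_Ir_I^2\le1$. The remaining terms of $q$ thus have trace at most $384k^32^{-k/2}$.

Over all $k$ and both signs, we have imposed at most $6m/32$ conditions. Subject to them, the sum of the forms agrees with a positive semidefinite form of trace at most an absolute constant $T$, independent of $A$.

Suppose fewer than $m/4$ entries of $x$ are $\pm1$. Require also that $\xi$ vanishes on these entries and lies in $H'$. The total number of conditions is less than $23m/32$. The resulting subspace has dimension greater than $m/4$, so it contains a unit vector $\xi$ on which the forms sum to at most $4T/m$.

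With $A=4T+1$, the second derivative of $\Phi$ along $\xi$ is negative. Small steps along both $\xi$ and $-\xi$ are feasible, which contradicts minimality. ∎
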